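# One More Eigenvalue than Parameters Determines the Generic Spectrum of a Large Traceless Matrix Family with Full Monodromy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares inverse eigenvalue problem fits an affine family of $n\times n$ Hermitian matrices with $\ell$ parameters to a few measured eigenvalues, whose positions in the spectrum may be unknown. We ask how many are needed before an exact fit predicts the others. Suppose that the Galois group of the characteristic polynomial contains the alternating group, and that $n\ge 20(\ell+1)^2\log_2 n$. If the basis matrices are traceless, we prove that any $\ell+1$ eigenvalues of almost every member determine its whole spectrum within the family. Without the trace assumption they determine all but fewer than $2\ell$ eigenvalues. In general the number $\ell+1$ cannot be lowered, and the trace assumption cannot be dropped. We verify the Galois hypothesis for connected spin clusters with site-dependent fields and anisotropies. For traceless families with full-rank Jacobian that satisfy both hypotheses, and generic exact data, a sufficiently small residual forces the Lift and Projection method to converge linearly to a matrix with the correct spectrum. The proof combines Babai's Unaffected Stabilizer Theorem with Hurwitz's bound on the automorphisms of a curve.

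## 1. Introduction

Fix Hermitian $n\times n$ matrices $A_0,\dots,A_\ell$, where $n\ge2$ and the basis matrices $A_1,\dots,A_\ell$ are linearly independent, and put
$$A(x)=A_0+\sum_{i=1}^{\ell}x_iA_i,\qquad p(t,x)=\det(tI-A(x)).$$
For $x\in\mathbb C^\ell$ we write $\Lambda(x)$ for the set of eigenvalues of $A(x)$. For real $x$ we list them as $\lambda_1(x)\le\dots\le\lambda_n(x)$.

**Problem 1** (Least Squares Inverse Eigenvalue Problem [4, 5]). For real data $\lambda_1^*,\dots,\lambda_m^*$, minimise over $x\in\mathbb R^\ell$ the function
$$F(x)=\min_{\rho\in S_n}\ \frac12\sum_{i=1}^m\bigl(\lambda_{\rho_i}(x)-\lambda_i^*\bigr)^2 .$$

Bloor Riley, Webb and Baker [2] showed that the Lift and Projection (LP) method of Chen and Chu [4] is the iteration
$$x^{k+1}=x^k-B^{-1}\nabla F(x^k),\qquad B_{ij}=\operatorname{tr}(A_iA_j). \tag{1.1}$$
This form needs only a partial eigendecomposition, and they used it to fit a spin Hamiltonian of order $32400$ to $16$ measured levels. When so little of the spectrum is seen, one needs to know what a successful fit establishes.

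**Problem 2** (Spectral Determination Problem). Suppose the data are $m$ eigenvalues of $A(x)$. How large must $m$ be for $F(y)=0$ to imply $\Lambda(y)=\Lambda(x)$?

Classical results treat square systems. The additive inverse eigenvalue problem generically has $n!$ complex solutions [9], and Newton-type methods converge locally when the Jacobian is nonsingular [10]. Multiple fits to neutron scattering data are computed by deflation in [3]. Schmidt and Luban [20] and Cotler, Penington and Ranard [7] study whether the *whole* spectrum determines a spin Hamiltonian, while Qi and Ranard [18] use an eigenvector. None of these works answers Problem 2.

A parameter count suggests $m=\ell+1$, but it proves nothing for a given structured family, and it can be badly wrong. In the family $A'(x')\otimes I+I\otimes A''(x'')$, if the first gap of $A''$ is large, then many of the lowest eigenvalues depend on $x''$ only through the ground state energy of $A''$. The following hypothesis excludes structure of this kind.

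**Definition 1.1.** The family has *full monodromy* if $p$, as a polynomial in $t$ over $\mathbb C(x)$, has $n$ distinct roots and its Galois group contains the alternating group. Equivalently, continuation along loops in $\mathbb C^\ell$ produces every even permutation of the eigenvalues. The *effective dimension* $d\le\ell$ is the generic rank of the map from $x$ to the coefficients of $p(\cdot,x)$.

Full monodromy implies that any $d$ eigenvalues are algebraically independent, so that they leave finitely many candidate spectra. This is a form of the uniform position principle [11], which Volčič [21, Proposition 3.3] has recently applied to eigenvalues of noncommutative rational functions. Bézout's bound on the number of candidates is $n^d$. Our main result is that one further eigenvalue, together with the trace, eliminates all the wrong ones.

**Theorem 1.2.** *Suppose that the family has full monodromy and that*
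$$n\ge 20(d+1)^2\log_2 n. \tag{1.2}$$
*Then almost every $x\in\mathbb R^\ell$ has the following property. If $y\in\mathbb C^\ell$ and $A(y)$ has $d+1$ distinct eigenvalues in common with $A(x)$, in any positions, then*

*(a) fewer than $2d$ eigenvalues of $A(x)$ fail to be eigenvalues of $A(y)$;*

*(b) $\Lambda(y)=\Lambda(x)$ if $\operatorname{tr}A(y)=\operatorname{tr}A(x)$, as always holds when the basis matrices are traceless.*

For traceless families satisfying these hypotheses, generic uniqueness of the parameters from $d+1$ eigenvalues is therefore equivalent to generic uniqueness from all $n$. Both the count and the trace condition are needed.

**Theorem 1.3.** *(a) Under the hypotheses of Theorem 1.2, suppose that the basis matrices are traceless and $d=\ell$. Then for almost every $x$ there is a real $y\ne x$ with $\lambda_i(y)=\lambda_i(x)$ for $i\le\ell$. Hence, if the whole spectrum determines almost every $x$, the number of lowest eigenvalues needed to do so is exactly $\ell+1$.*

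*(b) For every even $n\ge4$ there is a real symmetric family with $\ell=2$ and full monodromy in which, for almost every $x$, some real $y$ has $|\Lambda(x)\cap\Lambda(y)|=n-1$.*

Full monodromy holds for a standard class of spin Hamiltonians.

**Theorem 1.4.** *Place spins $s_i\ge\frac12$ on a connected graph with at least two vertices, so that $n=\prod_i(2s_i+1)$. Suppose that $A_0=0$ and that the span of the basis matrices contains, for every site $i$ and every edge $ij$, the operators*
$$S_i^x,\qquad S_i^z,\qquad 3(S_i^z)^2-s_i(s_i+1),\qquad S_i^zS_j^z+\eta_{ij}(S_i^xS_j^x+S_i^yS_j^y),$$
*where the $\eta_{ij}$ are fixed real numbers. Then the family has full monodromy.*

For example, a Heisenberg chain of $N$ spins $\frac12$ with unknown couplings and unknown local fields in the $x$ and $z$ directions has $\ell=3N-1$. Condition (1.2) holds for $N\ge21$. For almost all parameters, any $3N$ of its levels then determine all $2^N$.

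Finally, we obtain a guarantee for the algorithm.

**Theorem 1.5.** *Under the hypotheses of Theorem 1.2, suppose that the basis matrices are traceless and $d=\ell$. For almost every $x^*$, take any $m\ge\ell+1$ eigenvalues of $A(x^*)$ as data. Then the zero set of $F$ is the finite set $\mathcal Z=\{y\in\mathbb R^\ell:\Lambda(y)=\Lambda(x^*)\}$. There are $c,\delta>0$, depending on the family and the data, such that*
$$F(y)<\delta\quad\Longrightarrow\quad \operatorname{dist}(y,\mathcal Z)\le c\sqrt{F(y)}\qquad(y\in\mathbb R^\ell).$$
*Any LP sequence that reaches $F<\delta$ converges at least linearly to a point of $\mathcal Z$.*

In Section 2 we prove that two highly symmetric sets with few conjugates either share at most one point or nearly coincide. In Section 3 we apply this to the spectra containing $d$ given eigenvalues, which settles the case of $d+2$ common eigenvalues. In Section 4 we show that a counterexample with $d+1$ would produce a curve with too many automorphisms. Section 5 contains the examples.

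## 2. Permutation Groups

Throughout this section we fix an integer $\nu$ and a real number $q$ with
$$q\ge10,\qquad \nu\ge10q,\qquad \nu!/2>2^{q(q+1)}. \tag{2.1}$$
In particular $\lfloor q\rfloor!<\nu!/2$. We write $G_\omega$ for the stabiliser of a point $\omega$, or the setwise stabiliser of a set $\omega$.

A group acting on $X$ *induces* $\operatorname{Alt}(X)$ if its image in $\operatorname{Sym}(X)$ contains $\operatorname{Alt}(X)$. If so, and $|X|\ge5$, then each normal subgroup either acts trivially on $X$ or also induces $\operatorname{Alt}(X)$. The second case must hold if its index is less than $|X|!/2$.

### 2.1. Three known results

We use the following theorems. The cited proofs of (G2) and (G3) rely on the classification of finite simple groups.

**(G1)** (Jordan and Liebeck; [8, Theorem 5.2A] with $r=\lfloor q\rfloor+1$.) If $|\Gamma|\ge\nu$ and $H\le\operatorname{Alt}(\Gamma)$ has index at most $2^q$, then there is a unique $\Delta\subset\Gamma$ with $|\Delta|\le q$ such that $H$ preserves $\Delta$ and contains $\operatorname{Alt}(\Gamma\setminus\Delta)$.

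**(G2)** (Maróti [16, Theorem 1.1].) A primitive group of degree $r$ has order less than $r^{1+\log_2r}$, unless it is a Mathieu group or its socle is a power of an alternating group. Hence a simple group of order greater than $2^{q(q+1)}$ with a proper subgroup of index at most $2^q$ is alternating.

**(G3)** (Babai's Unaffected Stabilizer Theorem [1, Theorem 1.3.1(a)].) Let $H$ be a finite permutation group with largest orbit of length $n_0$. Let $\varphi:H\to\operatorname{Alt}(U)$ be a surjective homomorphism, where $|U|>\max\{8,2+\log_2n_0\}$. Call a point $\omega$ *unaffected* if $\varphi(H_\omega)=\operatorname{Alt}(U)$. Then $\varphi$ maps the pointwise stabiliser of all unaffected points onto $\operatorname{Alt}(U)$.

### 2.2. Supports

Let a finite group $G$ act on a finite set $P$.

**Definition 2.1.** An *object* is a point or subset of $P$ whose $G$-orbit has at most $2^q$ elements. A set $X\subset P$ is *giant* if $|X|\ge\nu$, the group $G_X$ induces $\operatorname{Alt}(X)$, and the orbit of a pair $(X,a)$ with $a\in X$ has at most $2^q$ elements.

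A giant set and its points are objects. The next construction is modelled on the treatment of alternating quotients in [1, Section 8].

**Lemma 2.2.** *Let $X$ be giant. There is a finite $G$-set $\Gamma$, partitioned into parts $\Gamma_j$ of size at least $\nu$ that are permuted by $G$, with the following properties. Each object $\omega$ has a support $\tau(\omega)\subset\Gamma$, with $|\tau(\omega)|\le q$ and $\tau(g\omega)=g\tau(\omega)$. Moreover:*

*(i) For objects $\omega,\omega'$, each even permutation of $\Gamma_j\setminus(\tau(\omega)\cup\tau(\omega'))$, extended by the identity to $\Gamma$, is induced by an element of $G_\omega\cap G_{\omega'}$.*

*(ii) For some $j$ there is a bijection $\pi_X:X\to\Gamma_j\setminus\tau(X)$ such that $\tau(a)\setminus\tau(X)=\{\pi_X(a)\}$ for all $a\in X$.*

*Proof.* A chief series of $G$ has consecutive terms $M<N$ such that $M_X$ acts trivially on $X$ and $N_X$ induces $\operatorname{Alt}(X)$. Use bars for images modulo $M$. Then $\bar N_X$ acts on $X$, and $\bar N=\prod_jN_j$ is a product of isomorphic simple groups.

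The simple group $\operatorname{Alt}(X)$ is a section of $\bar N$, and hence of a factor. Thus $|N_j|\ge\nu!/2$. The stabiliser in $\bar N_X$ of a point of $X$ is a proper subgroup of $\bar N$ of index at most $2^q$. It therefore meets some $N_j$ in a proper subgroup of index at most $2^q$. By (G2), $N_j=\operatorname{Alt}(\Gamma_j)$ with $|\Gamma_j|\ge\nu$. Identifying $\Gamma_j$ with the set of point stabilisers of $N_j$ gives an action of $G$ on $\Gamma=\bigsqcup_j\Gamma_j$ by conjugation.

For an object $\omega$, apply (G1) to $\bar N_\omega\cap N_j$ to obtain $\Delta_j$, and put $\tau(\omega)=\bigcup_j\Delta_j$. The uniqueness in (G1) makes $\tau$ equivariant. In particular $\bar N_\omega$ preserves each $\Delta_j$, so
$$2^q\ge[\bar N:\bar N_\omega]\ge\prod_j\binom{|\Gamma_j|}{|\Delta_j|}\ge2^{|\tau(\omega)|}.$$

For (i), put $U=\Gamma_j\setminus(\tau(\omega)\cup\tau(\omega'))$, and let $H$ be the preimage of $\operatorname{Alt}(U)$ in $N$. Let $H$ act on the disjoint union of $U$, $H\omega$ and $H\omega'$. Both $\omega$ and $\omega'$ are unaffected for the map onto $\operatorname{Alt}(U)$. Since $|U|\ge8q$ and $n_0\le\max\{2^q,|U|\}$, (G3) applies. It gives (i), with the required elements lying in $N$.

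For (ii), the kernel of the action of $\bar N_X$ on $\tau(X)$ is $R=\prod_j\operatorname{Alt}(\Gamma_j\setminus\tau(X))$. It has index at most $\lfloor q\rfloor!$, so one of its factors acts nontrivially on $X$. This factor is simple and normal in $\bar N_X$, so it maps isomorphically onto $\operatorname{Alt}(X)$. The other factors centralise it and therefore act trivially. The isomorphism comes from a bijection $\pi_X:X\to\Gamma_j\setminus\tau(X)$.

The stabiliser of $\pi_X(a)$ in $R$ fixes $a$, and so preserves $\tau(a)$. Its orbits outside $\tau(X)\cup\{\pi_X(a)\}$ have length greater than $q$. Hence $\tau(a)\subset\tau(X)\cup\{\pi_X(a)\}$. If $\pi_X(a)\notin\tau(a)$, then (i) would give an element of $N$ that fixes $X$ and $a$, has image in $R$, and moves $\pi_X(a)$. This contradicts the choice of $\pi_X$. ∎

We call $\pi_X(a)$ the *label* of $a$ in $X$. By (ii), labels are defined for every conjugate of $X$, and $\pi_{gX}(ga)=g\pi_X(a)$.

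### 2.3. Intersections of giant sets

**Proposition 2.3.** *Let $X$ and $X'$ be giant.*

*(a) If $|X\cap X'|\ge2$, then $|X\setminus X'|\le q$.*

*(b) Suppose that distinct conjugates of $X$ share at most one point, that $X'$ is conjugate to $X$, and that $|X\cap X'|=1$. Then some subgroup of $G_X$ induces $\operatorname{Alt}(X)$ and normalises the pointwise stabiliser of $X\cup X'$.*

*Proof.* Take the supports given by Lemma 2.2 for $X$. For any giant set $X_2$, let $K(X_2)$ be the kernel of the action of $G_{X_2}$ on $\tau(X_2)$. It has index at most $\lfloor q\rfloor!$, so it induces $\operatorname{Alt}(X_2)$.

Next, let $X_1$ be a conjugate of $X$, let $X_2$ be giant, and let $a\in X_1\cap X_2$. We claim that
$$\pi_{X_1}(a)\notin\tau(X_2)\quad\Longrightarrow\quad|X_1\setminus X_2|\le q. \tag{2.2}$$
Indeed, suppose $b\in X_1$ also has its label outside $\tau(X_2)$. By Lemma 2.2(i), some element fixing $X_1$ and $X_2$ sends the label of $a$ to that of $b$. It sends $a$ to $b$, so $b\in X_2$.

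(a) Let $a\ne b$ lie in $X\cap X'$. Then $\pi_X(a)\in\tau(a)\setminus\tau(b)$. Some element of $K(X')$ sends $a$ to $b$, so $\tau(a)\cap\tau(X')=\tau(b)\cap\tau(X')$. Hence $\pi_X(a)\notin\tau(X')$, and (2.2) applies.

(b) By (2.2) and the hypothesis, a conjugate of $X$ is determined by one of its points together with the label of that point. Write $X\cap X'=\{a\}$ and $\gamma=\pi_{X'}(a)$. Then $\gamma\in\tau(X)$, again by (2.2).

Every element fixing $a$ and $\gamma$ fixes $X'$. Since $\gamma\in\tau(a)$, Lemma 2.2(i) shows that each $\operatorname{Alt}(\Gamma_j\setminus\tau(a))$ preserves $\tau(X')$. Therefore
$$\tau(X')\subset\tau(a)\subset\tau(X)\cup\{\pi_X(a)\}. \tag{2.3}$$

Let $g\in K(X)$. It fixes $\gamma$, and so preserves the part $\Gamma_j$ containing $\gamma$. By (2.3), the labels of $gX'$ form the set
$$\Gamma_j\setminus g\tau(X')\subset\pi_{X'}(X')\cup\{\pi_X(a)\}.$$
Now let $f$ fix $X\cup X'$ pointwise. Then $f$ fixes all these labels. It also fixes $ga\in X$, whose label in $gX'$ is $\gamma$. Thus $f$ preserves $gX'$, and so fixes it pointwise.

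The pointwise stabiliser of $X\cup X'$ is therefore contained in that of $X\cup gX'$, which is its conjugate by $g$. The two groups have the same order, so they are equal. Hence $K(X)$ is the required subgroup. ∎

## 3. Generic Spectra

In this section and the next we assume the hypotheses of Theorem 1.2, and we put
$$\nu=n-d,\qquad q=(4d+3)\log_2n.$$
We check (2.1). The Galois group is nontrivial, so $d\ge1$. Then (1.2) gives $n>700$ and $d<n/700$, and also $n-10q\ge(20d^2-10)\log_2n\ge d$. Finally,
$$\log_2(\nu!/2)\ge\nu\log_2(\nu/e)-1>0.84\,n\log_2n>16(d+1)^2\log_2^2n>q(q+1).$$

### 3.1. Counting spectra

Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the entries of the $A_i$. It is countable, so almost every $x\in\mathbb R^\ell$ is *generic*, meaning that its coordinates are algebraically independent over $\mathbb F$.

Let $Y$ be the Zariski closure of the set of coefficient vectors of the polynomials $p(\cdot,y)$. It is an irreducible variety of dimension $d$ over $\mathbb F$. A *generic spectrum* is the root set corresponding to a point of $Y$ whose coordinates have transcendence degree $d$ over $\mathbb F$.

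The group $\operatorname{Aut}(\mathbb C/\mathbb F)$ permutes the generic spectra transitively, and $\Lambda(x)$ is one of them when $x$ is generic. By full monodromy, each generic spectrum has $n$ elements, and each of its even permutations is induced by an element of $\operatorname{Aut}(\mathbb C/\mathbb F)$.

By fixing $\ell-d$ of the parameters at suitable rational values, we obtain a polynomial $p_0(t,z)$, with $z\in\mathbb C^d$, whose coefficient map still has generic rank $d$. Every generic spectrum is the root set of some $p_0(\cdot,z)$.

**Lemma 3.1.** *Let $T$ be a $d$-element subset of a generic spectrum.*

*(i) $T$ is algebraically independent over $\mathbb F$, and the rest of the spectrum is algebraic over $\mathbb F(T)$.*

*(ii) If $T\subset\Lambda(y)$ with $y\in\mathbb C^\ell$, then $\Lambda(y)$ is a generic spectrum.*

*(iii) The system $p_0(s,z)=0$, $s\in T$, has at most $n^d$ solutions. In particular, at most $n^d$ generic spectra contain $T$.*

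*Proof.* Some $d$-element subset of the spectrum is a transcendence basis, and the alternating group is transitive on $d$-element subsets. This gives (i). In (ii), the coefficients of $p(\cdot,y)$ form a point of $Y$ and have transcendence degree at least $d$.

In (iii), $T$ is algebraic over $\mathbb F(z)$ for each solution $z$. Comparing transcendence degrees shows that $z$ is algebraic over $\mathbb F(T)$. The solution set is thus a countable complex variety, and so is finite. Bézout's inequality gives the bound. ∎

Let $P_T$ be the union of the generic spectra containing $T$, and let $G(T)$ be the Galois group of the finite normal extension $\mathbb F(P_T)/\mathbb F(T)$. For each generic spectrum $\Lambda\supset T$, the set $\Lambda\setminus T$ is giant for $G(T)$, because $n^{d+1}\le2^q$. Proposition 2.3(a) gives, for any two generic spectra,
$$|\Lambda\cap\Lambda'|\ge d+2\quad\Longrightarrow\quad|\Lambda\setminus\Lambda'|\le q. \tag{3.1}$$

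### 3.2. Completed spectra

Since $n-2q\ge d+2$, (3.1) shows that sharing at least $d+2$ elements is an equivalence relation on generic spectra. We call the union of an equivalence class a *completed spectrum*. All completed spectra are conjugate under $\operatorname{Aut}(\mathbb C/\mathbb F)$.

**Lemma 3.2.** *A completed spectrum $C$ has $n+h$ elements, where $0\le h<2d$. Its stabiliser in $\operatorname{Aut}(\mathbb C/\mathbb F)$ induces $\operatorname{Alt}(C)$, and its $n$-element subsets are exactly the members of its class. Distinct completed spectra share at most $d+1$ elements.*

*Proof.* Let $h\le q$ be the largest value of $|\Lambda\setminus\Lambda'|$ over equivalent pairs. There is nothing to prove if $h=0$. Otherwise, take an extremal pair in the class of $C$, and write $\Lambda'=(\Lambda\setminus R)\cup D$, where $R\subset\Lambda$, $D\cap\Lambda=\emptyset$ and $|R|=|D|=h$.

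Write any member of the class in the same way as $\Lambda^*=(\Lambda\setminus R^*)\cup D^*$. Conjugating $\Lambda'$ by the stabiliser of $\Lambda$ gives a member $\Lambda_1=(\Lambda\setminus R_1)\cup D_1$ with $|R_1|=h$ and $R_1$ disjoint from $R\cup R^*$. Then
$$h\ge|\Lambda^*\setminus\Lambda_1|=h+|D^*\setminus D_1|,$$
so $D^*\subset D_1$. The same argument for $\Lambda'$ gives $D=D_1$. Hence $C=\Lambda\cup D=\Lambda\cup\Lambda'$.

The stabiliser of $\Lambda$ preserves $D$. The kernel of its action on $D$ has index at most $h!$, so it still induces $\operatorname{Alt}(\Lambda)$. The same holds with $\Lambda$ and $\Lambda'$ exchanged. These two overlapping alternating groups generate $\operatorname{Alt}(C)$.

It follows that every $n$-element subset of $C$ belongs to the class. If two completed spectra share $d+2$ elements, we extend these to an $n$-element subset of each and see that the classes coincide.

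Finally, Lemma 3.1(iii) gives $\binom{n-d+h}{h}\le n^d$. If $h\ge2d$, the left side is at least $(n/2d)^{2d}$. This exceeds $n^d$, because $n>4d^2$. ∎

Consequently, the completed spectra containing a given $d$-element set $T$ number at most $n^d$, lie in $P_T$, and are conjugate under $G(T)$. With $T$ removed, they are giant sets for $G(T)$ that pairwise share at most one point.

## 4. Global Uniqueness

It remains to exclude completed spectra that share exactly $d+1$ elements. We hold $d-1$ of these fixed and study the resulting curve.

### 4.1. Constants and branch points

Recall that in characteristic zero an extension $K/K_0$ is *regular* if $K_0$ is algebraically closed in $K$. A regular extension is linearly disjoint from every extension that is algebraically independent of it over $K_0$, and in particular from $\overline{K_0}$ [14, Chapter VIII, §4].

**Lemma 4.1.** *Let $C$ be a completed spectrum, and let $U\subset C$ have at most $d-1$ elements. Then each even permutation of $C\setminus U$ is induced by an automorphism of $\mathbb C$ that fixes $\overline{\mathbb F(U)}$ pointwise.*

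*Proof.* The group $\operatorname{Alt}(C)$ acts on $K=\mathbb F(C)$. Put $K_U=K\cap\overline{\mathbb F(U)}$. By linear disjointness, it is enough to show that $\operatorname{Alt}(C\setminus U)$ acts trivially on $K_U$.

Suppose this fails, and let $e$ be the least size of a set for which it fails. Then $e\ge1$, since $K_\emptyset=\mathbb F$. By symmetry and simplicity, the action is faithful for every set of size $e$.

Choose a $d$-element set $T\subset C$, a subset $U_0\subset T$ of size $e-1$, and distinct $u_1,u_2\in T\setminus U_0$. Write $K_0=K_{U_0}$ and $K_i=K_{U_0\cup\{u_i\}}$. The group $H=\operatorname{Alt}(C\setminus T)$ acts faithfully on $K_i$ and fixes $K_0(u_i)$, so $[K_i:K_0(u_i)]\ge|H|$.

The fields $K_1$ and $K_2$ are regular and algebraically independent over $K_0$, and hence linearly disjoint. Therefore $[K_1K_2:K_0(u_1,u_2)]\ge|H|^2$. The remaining elements of $T$ are algebraically independent over $K_1K_2$, so $[K:\mathbb F(T)]\ge|H|^2$.

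On the other hand, counting the conjugates of an ordering of $C$ gives $[K:\mathbb F(T)]\le2n^d|H|$. This is a contradiction, because $|H|\ge\nu!/2>2n^d$. ∎

**Lemma 4.2.** *Let $T=U\cup\{t\}$ be a $d$-element subset of a generic spectrum, with $|U|=d-1$, and put $\mathbb K=\overline{\mathbb F(U)}$. Then $\mathbb K(P_T)/\mathbb K(t)$ has at most $2n^{2d+1}$ branch points.*

*Proof.* Regard the system in Lemma 3.1(iii) as $d$ equations over $\mathbb K$ in the $d+1$ variables $(z,t)$. Its fibre over the transcendental $t$ is finite. Each solution is therefore the generic point of an irreducible component that is a curve. By Bézout's inequality, the degrees $\delta$ of these curves sum to at most $n^d$.

The smooth projective model of such a curve has genus at most $(\delta-1)(\delta-2)/2$, and $t$ has degree at most $\delta$ on it. By the Riemann–Hurwitz formula, $t$ ramifies at no more than $\delta^2-\delta$ points. At most $\delta$ points lie at infinity. The discriminant of $p_0(\cdot,z)$ has degree less than $n^2$ in $z$, and it is not identically zero on the curve, by Lemma 3.1(ii). It therefore has at most $n^2\delta$ zeros there.

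Away from the images of all these points, the splitting field of $p_0(\cdot,z)$ over $\mathbb K(z,t)$ is unramified over $\mathbb K(t)$. The compositum of these splitting fields contains $\mathbb K(P_T)$. The number of branch points is thus at most
$$\sum(\delta^2+n^2\delta)\le n^{2d}+n^{d+2}\le2n^{2d+1}.\qquad∎$$

### 4.2. One more eigenvalue is enough

**Proposition 4.3.** *Distinct completed spectra share at most $d$ elements.*

*Proof.* Suppose not. By Lemma 3.2, there are completed spectra with $C\cap C'=U\cup\{t,a\}$, a set of exactly $d+1$ elements, where $|U|=d-1$. Put
$$T=U\cup\{t\},\qquad \mathbb K=\overline{\mathbb F(U)},\qquad E_0=\mathbb F(C\cup C'),\qquad E=E_0\mathbb K.$$
Then $E$ is the function field of a smooth projective curve over $\mathbb K$. Let $g$ be its genus and $W=\operatorname{Aut}(E/\mathbb K)$. We will show that $C\setminus U$ and $C'\setminus U$ are giant for $W$.

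*Step 1: the genus is at least two.* Let $E_1$ be generated over $\mathbb K(t)$ by the elementary symmetric functions of $C$ and those of $C'$. At most $n^d$ completed spectra contain $T$, so
$$[E_1:\mathbb K(t)]\le n^{2d}. \tag{4.1}$$
The extension $E/E_1$ is Galois, and its group $W_1\le W$ preserves both $C$ and $C'$.

Lemma 4.1 gives $[\mathbb K(C):\mathbb K(t)]\ge|\operatorname{Alt}(C\setminus T)|$. By (4.1), the image of $W_1$ in $\operatorname{Sym}(C\setminus T)$ has index at most $2n^{2d}\le2^q$. By (G1), this image contains an alternating group of degree at least $\nu-q\ge90$. A finite group of automorphisms of a curve of genus $0$ or $1$ in characteristic zero is solvable or alternating of degree five. Hence $g\ge2$.

*Step 2: $W_C$ induces $\operatorname{Alt}(C\setminus U)$.* Apply Proposition 2.3(b) to $G(T)$, $C\setminus T$ and $C'\setminus T$. An element that normalises the pointwise stabiliser of $C\cup C'$ preserves its fixed field $E_0$. Thus every even permutation of $C\setminus T$ extends to an element of $W_0=\operatorname{Aut}(E_0/\mathbb F(U))$ that fixes $t$.

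The field $E_0$ is symmetric in $t$ and $a$, so the same holds with these two exchanged. The two alternating groups so obtained generate $\operatorname{Alt}(C\setminus U)$. Hence $(W_0)_C$ induces $\operatorname{Alt}(C\setminus U)$.

Let $W_0'$ be the normal subgroup of $W_0$ that fixes $E_0\cap\mathbb K$ pointwise. It contains the restrictions of the elements of $W_1$, so $(W_0')_C$ acts nontrivially on $C\setminus U$. By normality it induces $\operatorname{Alt}(C\setminus U)$. By linear disjointness, each element of $W_0'$ extends to an element of $W$. This proves the claim, and the same argument applies to $C'$.

*Step 3: the orbits are small.* Hurwitz's theorem states that $|W|\le84(g-1)$ when $g\ge2$ [12, Exercise IV.2.5]. Since $E\subset\mathbb K(P_T)$, the Riemann–Hurwitz formula, Lemma 4.2 and (4.1) give
$$|W|\le42(2g-2)\le42\,[E:\mathbb K(t)]\cdot2n^{2d+1}\le84\,n^{4d+1}|W_1|.$$
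As $W_1$ preserves $C$ and $C'$, each has at most $84n^{4d+1}$ images under $W$. The orbit of either set with a marked point has size at most $168n^{4d+2}\le n^{4d+3}=2^q$.

Thus $C\setminus U$ and $C'\setminus U$ are giant for the finite group $W$, acting on the union of their images. They share the two points $t$ and $a$. Proposition 2.3(a) gives $|C\setminus C'|\le q$, which contradicts $|C\cap C'|=d+1$. ∎

*Proof of Theorem 1.2.* Let $x$ be generic and $|\Lambda(x)\cap\Lambda(y)|\ge d+1$. By Lemma 3.1(ii), $\Lambda(y)$ is a generic spectrum. By Proposition 4.3, $\Lambda(x)$ and $\Lambda(y)$ have the same completed spectrum $C$. Since $|C|<n+2d$, this proves (a).

Suppose that the traces agree but the spectra differ. Then
$$\sum_{\lambda\in\Lambda(x)\setminus\Lambda(y)}\lambda=\sum_{\lambda\in\Lambda(y)\setminus\Lambda(x)}\lambda .$$
Choose $a\in\Lambda(x)\setminus\Lambda(y)$ and distinct $b,c\in\Lambda(x)\cap\Lambda(y)$. By Lemma 3.2, some automorphism of $\mathbb C$ acts on $C$ as the cycle $(a\,b\,c)$. Applying it to the identity and subtracting gives $a=b$, a contradiction. This proves (b). ∎

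### 4.3. Consequences for Lift and Projection

Suppose $d=\ell$ and $y$ is generic. By Lemma 3.1(i) and the Jacobian criterion for algebraic independence, the gradients of any $\ell$ eigenvalues are linearly independent at $y$.

*Proof of Theorem 1.5.* Let $x^*$ be generic. Theorem 1.2(b) identifies the zero set of $F$ with $\mathcal Z$.

We first show that small sublevel sets of $F$ are bounded. The variety
$$\{(y,s)\in\mathbb C^\ell\times\mathbb C^\ell:\ p(s_i,y)=0\text{ for }i\le\ell\}$$
is defined over $\mathbb F$ and has dimension $\ell$. For each $j$, some nonzero polynomial $R_j(y_j,s)$ over $\mathbb F$ therefore vanishes on it. The leading coefficient of $R_j$ in $y_j$ is nonzero at the algebraically independent point $s^*=(\lambda_1^*,\dots,\lambda_\ell^*)$. Hence $y$ stays bounded while $s$ is near $s^*$. It follows that the sets $\{F\le\delta\}$ are compact for small $\delta$, and that they shrink to $\mathcal Z$ as $\delta\to0$.

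Each $y\in\mathcal Z$ has $\ell$ algebraically independent eigenvalues, so it is generic. Its spectrum is simple, the optimal assignment of eigenvalues to data is constant near $y$, and the $m\times\ell$ Jacobian $J$ of the residual has rank $\ell$. Thus $y$ is a nondegenerate minimum of $F$, with Hessian $J^TJ$. Together with compactness, this shows that $\mathcal Z$ is finite and gives the distance bound.

The derivative of the map (1.1) at $y$ is $I-B^{-1}J^TJ$. The entries of $Jv$ are diagonal entries of $\sum_iv_iA_i$ in an orthonormal eigenbasis of $A(y)$. So, for $v\ne0$,
$$0<\|Jv\|^2\le\Bigl\|\sum_iv_iA_i\Bigr\|_F^2=v^TBv .$$
The map is therefore a contraction near $y$ in the norm defined by $B$. Decreasing $\delta$ completes the proof. ∎

## 5. Examples

Adding basis matrices preserves full monodromy, since every loop in a subfamily is a loop in the larger family.

For noncommuting matrices with rational entries and $n\ge5$, the hypothesis can also be certified at one point. It is enough that $p(\cdot,x)$ has Galois group $S_n$ over $\mathbb Q$ for some rational $x$. The group over $\mathbb C(x)$ is then normal in $S_n$. If it were trivial, $p$ would split into linear factors, and the matrices would commute by [17].

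**Example 1** (Spin clusters). We realise the controlled gates of reversible computation as monodromy. The use of such gates to generate alternating groups is classical; see [6].

*Proof of Theorem 1.4.* Index the product basis by $m\in\prod_iQ_i$, where $Q_i=\{-s_i,\dots,s_i\}$. Let $\mathcal D$ be the complex span of the diagonal one-site operators in the statement. On $\mathcal D$ the eigenvalues are distinct linear forms indexed by $m$. The set $\mathcal D^\circ$ on which they take distinct values is connected. We may therefore regard the monodromy group $\mathcal M$ as a group of permutations of the indices, independent of the base point in $\mathcal D^\circ$.

Fix a site $i$ and values $\mu,\mu+1\in Q_i$. Let $D_0\in\mathcal D$ be the traceless part of
$$\bigl(S_i^z-\mu-\tfrac12\bigr)^2+\sum_{j\ne i}b_jS_j^z,$$
with generic $b_j$. Its eigenvalues have multiplicity at most two. The double ones belong to pairs $m,m'$ that agree away from $i$ and have $m_i+m_i'=2\mu+1$.

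Write $X_{ij}$ for the exchange operator of the edge $ij$, and put
$$V=uS_i^z+vS_i^x+\sum_{j\sim i}w_jX_{ij},\qquad \phi=u+\sum_{j\sim i}w_jm_j .$$
Consider a pair with $r=|m_i-m_i'|$. If $r=1$, the compression of $V$ to this pair has discriminant $\phi^2+c^2v^2$, where $c\ne0$ depends only on $s_i$ and $\mu$. If $r>1$, the discriminant is $r^2\phi^2$. The squared difference of the corresponding two eigenvalues of $D_0+\varepsilon V$ is $\varepsilon^2$ times this discriminant, plus $O(\varepsilon^3)$, uniformly for bounded $V$.

As the values $(m_j)_{j\sim i}$ vary, the linear forms $\phi$ and $\phi\pm\mathrm icv$ are pairwise nonproportional. Choose a loop based at $(u,v,w)=(1,0,0)$ that avoids all their zero sets, winds once around one chosen hyperplane $\phi+\mathrm icv=0$, and has winding number zero around the others. For small $\varepsilon$, the matrices $D_0+\varepsilon V$ form a loop with simple spectrum, based in $\mathcal D^\circ$. Its monodromy exchanges $m_i=\mu$ with $m_i=\mu+1$ exactly when the neighbours of $i$ have the chosen values. Taking products, $\mathcal M$ contains every *gate*, that is, every transposition of some $Q_i$ applied conditionally on the values at any set of neighbours of $i$.

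For a set $I$ of sites, put $Q_I=\prod_{i\in I}Q_i$, and let its permutations act trivially on the other coordinates. If $I$ is an edge, the gates include a connected set of transpositions of $Q_I$, so $\mathcal M\supset\operatorname{Sym}(Q_I)$.

Suppose now that $I$ is connected, $|I|\ge2$ and $\mathcal M\supset\operatorname{Alt}(Q_I)$. Take a path $i\sim j\sim l$ with $i,j\in I$ and $l\notin I$. A gate at $j$, conditional on $m_i$ and on $m_l=\beta$, acts nontrivially on the slice $Q_I\times\{\beta\}$ and trivially on the other slices. Its conjugates generate a group containing the alternating group of the slice. For $|I|\ge3$ this follows from the simplicity of $\operatorname{Alt}(Q_I)$. For $|I|=2$ the gate is a transposition of the slice, and we conjugate by $\operatorname{Sym}(Q_I)$.

Next conjugate by a gate at $l$ that exchanges $\beta$ and $\beta'$ conditionally on $m_j$. This gives the alternating group of a set that meets both slices. These overlapping alternating groups generate $\operatorname{Alt}(Q_{I\cup\{l\}})$, and induction completes the proof. ∎

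Neutron scattering measures only differences of levels, which is modelled in [2] by adding the identity to the basis. The enlarged family still has full monodromy. When it satisfies (1.2), the conclusion that applies without knowledge of the trace is Theorem 1.2(a).

**Example 2** (The count cannot be lowered).

*Proof of Theorem 1.3(a).* The trace is a constant $nc$, so $\lambda_1(y)\le c$ and $\|A(y)-cI\|_2\le n(c-\lambda_1(y))$. The continuous map $y\mapsto(\lambda_1(y),\dots,\lambda_\ell(y))$ of $\mathbb R^\ell$ to itself is therefore proper and not surjective. Hence its degree is zero. At a generic $x$ it is a local diffeomorphism, by Section 4.3. If $x$ were the only point of its fibre, the degree would be $\pm1$. The last assertion of (a) now follows from Theorem 1.2(b). ∎

Families to which that last assertion applies exist for every $\ell$. Take $n\ge20(\ell+1)^2\log_2n$, and choose $A_0,\dots,A_\ell$ generically among traceless Hermitian matrices. For fixed $x\ne y$, the pair $(A(x),A(y))$ ranges over all pairs of such matrices as the $A_i$ vary. Isospectral pairs have codimension $n-1>2\ell$, so in a generic family no two members are isospectral. The family of all traceless matrices has monodromy $S_n$, and by Bertini's theorem so does a general line in it.

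**Example 3** (The trace condition cannot be dropped).

*Proof of Theorem 1.3(b).* Let $n=2r$ and $f(t)=t\prod_{j=1}^r(t^2-j^2)$. Since $f(t+1)/f(t)=(t+r+1)/(t-r)$, the maximum of $|f|$ on $(j,j+1)$ increases strictly for $j=0,\dots,r-1$. As $f$ is odd, its $n$ critical values are distinct. Their signs alternate, and so $f(t)=f(\mu)$ has only real roots whenever $|\mu|\le1$.

With $\varrho=\|x\|_2$, put
$$p(t,x)=\varrho^{\,n+1}\,\frac{f(t/\varrho)-f(x_1/\varrho)}{t-x_1},\qquad x\in\mathbb R^2 .$$
This is a homogeneous polynomial of degree $n$, monic in $t$, with real roots for every real $x$. By the Lax conjecture, proved in [13, 15], every such polynomial in three variables equals $\det(tI-x_1A_1-x_2A_2)$ for some real symmetric $A_1,A_2$.

The monodromy group of $f$ is transitive and generated by transpositions, so it is $S_{n+1}$. Hence $(f(t)-f(x_1))/(t-x_1)$ has Galois group $S_n$ over $\mathbb C(x_1)$. On the conic $x_1^2+x_2^2=1$, whose function field is quadratic over $\mathbb C(x_1)$, the group still contains the alternating group. The family therefore has full monodromy, which also forces $A_1$ and $A_2$ to be linearly independent.

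For almost every $\mu=x_1/\varrho$, the equation $f(t)=f(\mu)$ has $n+1$ distinct roots, including some $\mu'\ne\mu$ in $(-1,1)$. Choose a real $y$ with $\|y\|_2=\varrho$ and $y_1=\varrho\mu'$. Then $\Lambda(x)$ and $\Lambda(y)$ are obtained from the same $n+1$ numbers by deleting $x_1$ and $y_1$ respectively. ∎

**Example 4** (Families with symmetry). A symmetry common to the whole family can make $p$ reducible. The proof of Theorem 1.2 uses only that $p$ is monic in $t$ and has total degree $n$. It therefore applies to any factor that has full monodromy and satisfies (1.2), provided the data are matched to roots of that factor. The trace is then replaced by the sum of those roots.

A weaker statement holds without this matching. Let a factor of degree $n_1\ge5$ have full monodromy, let $x$ be generic, and suppose that exactly $s$ of its roots at $x$ are eigenvalues of $A(y)$. Then
$$\min(s,n_1-s)\le\ell\log_2(n^2+1).$$
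Indeed, by conjugating $y$ we see that every $s$-element set of roots $\lambda$ occurs as a zero pattern of the $n_1$ polynomials $p(\lambda,\cdot)$. By [19], $n_1$ polynomials of degree at most $n$ in $\ell$ variables have at most $\binom{n_1n+\ell}{\ell}$ zero patterns. Hence $2^{\min(s,n_1-s)}\le\binom{n_1}{s}\le(n^2+1)^\ell$.

## 6. Conclusion

For families with full monodromy that satisfy (1.2), Sections 2 to 4 answer Problem 2 for almost every parameter vector. An exact fit to $d+1$ eigenvalues reproduces all but fewer than $2d$ of the others, and reproduces all of them when the traces agree. Section 5 shows that neither the count nor the trace condition can be improved in general, and that the theorem covers spin clusters whose number of levels is exponential in the number of sites.

The results do not say when the whole spectrum determines the parameters, and they give no bound on the constants in Theorem 1.5. We have also not verified the monodromy hypothesis for the symmetry sectors of the particular molecules fitted in [2].
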